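# The Asymptotic Cost of Not Knowing the Prior: Finite-Type Mechanism Design from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Haghpanah, Hartline and Kleinberg (2021) showed that a seller with finitely many suitably correlated candidate priors can extract the full surplus from risk-neutral buyers by betting on hidden samples. We determine what hidden samples are worth in general Bayesian design problems, where agents may be risk averse, payments are bounded, and the optimum may leave rents. We assume finitely many types, a compact and smoothly identified family of full-support priors, strictly feasible constraints, and analytic, tame primitives. Agents report only their types.

Given a large number $k$ of samples, one mechanism satisfies the constraints exactly under every prior in the family. At almost every prior, it earns $(\kappa+o(1))/k$ less than a designer who knows that prior. We give a formula for $\kappa$ and show that it cannot be improved on any set of priors of positive measure. In auctions with separable utility, $\kappa/k$ is the Arrow–Pratt premium for the Cramér–Rao variance of the optimal payments. When the design problem is a linear program, the loss is exponentially small at almost every prior. In contrast, inference-based mechanisms lose at least order $k^{-1/2}$ whenever the constraints with positive shadow prices respond to the prior to first order.

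## 1 Introduction

The auction of Crémer and McLean (1988) extracts the full surplus from buyers with correlated values, but its payments are tuned to the prior. Fu et al. (2021) showed that samples can stand in for this knowledge. If the prior is one of finitely many, each satisfying the Crémer–McLean condition, then side bets on a few samples are enough, even when those samples reveal almost nothing about the prior. They concluded that samples are better placed inside the mechanism than used for statistical inference.

Their argument relies on the most criticized features of the model. Buyers accept arbitrarily large fair bets, so sampling noise is free. The optimal allocation is efficient under every candidate prior, so nothing about it needs to be learned. With risk aversion or limited liability, full extraction generally fails even for a known prior (Robert, 1991). This leaves open what ignorance of the prior costs in an ordinary design problem, and whether direct use of samples still helps there.

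We answer both questions for problems with finitely many types. The prior lies in a compact, finite-dimensional family of full-support distributions, such as all joint distributions whose probabilities exceed some floor. We assume that the constraints can be satisfied strictly and that the primitives are analytic and *tame*, a condition met by the usual functional forms. As in Fu et al., the designer has $k$ samples that the agents do not see before reporting their types. The constraints must hold exactly under every prior in the family. The *loss* is the shortfall from the optimum with a known prior.

Our main result, Theorem 2, identifies the best asymptotic loss, including its constant. One sequence of mechanisms loses $(\kappa+o(1))/k$ at almost every prior, and no sequence has a smaller constant on a set of positive measure. The constant $\kappa$ is half the asymptotic covariance between the estimated virtual values and the estimated optimal mechanism. The theorem does not require the optimum or its shadow prices to be unique.

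The constant has a simple meaning in auctions with separable utility, whether values are correlated or independent. By Theorem 3, at almost every prior,
$$
\frac{\kappa}{k}=\frac12\,\mathbb E\Big[\sum_i(\text{absolute risk aversion of }i)\times(\text{Cramér–Rao variance of }i\text{'s optimal payment})\Big].
$$
To first order, ignorance costs only the risk premium on the noise in the estimated payments.

When the design problem is a linear program, $\kappa$ vanishes and the loss is exponentially small at almost every prior. Subject to strict feasibility, this covers risk-neutral auctions with limited liability or ex post participation constraints, multi-item auctions, and persuasion.

Inference is much slower. Suppose that the designer uses the samples to select a mechanism that is probably valid for the true prior. Theorem 1 shows that she loses at least order $k^{-1/2}$ whenever her costly constraints respond to the prior to first order. At almost every such prior, loss $\varepsilon$ therefore takes at least order $\varepsilon^{-2}$ samples by inference. Direct use takes $O(\varepsilon^{-1})$ samples, and $O(\log(1/\varepsilon))$ in linear problems. Inference needs a safety margin as large as the standard deviation of its estimate, while direct use only has to offset the bias.

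### 1.1 Related Works

We take the hidden-sample model, and the comparison with inference, from Fu et al. (2021). Albert, Conitzer and Stone (2017) show that, with unrestricted payments, near-optimal revenue cannot be guaranteed over a family of correlated priors that approaches independence. Albert et al. (2022) and Yang and Bei (2021) give sample bounds for approximate optimality under quantitative correlation conditions. These papers concern risk-neutral buyers. Eső (2005) studies correlation and risk aversion with a known prior.

Zu, Iyer and Xu (2021) study persuasion with an unknown prior and require obedience with high probability over the data. Their $\sqrt T$ lower bound on cumulative regret is the closest precedent for Theorem 1. In stochastic optimization, Xue, Sun and Yurochkin (2022) calibrate constraints to hold with a prescribed probability. Akhtar, Bedi and Rajawat (2021) satisfy constraints on average, with an optimality gap of order $k^{-1/2}$. Segal (2003) obtains a $1/k$ rate for pricing under parametric demand, where the incentive constraints do not involve the prior. Hidden samples also support incentive guarantees in Dughmi and Xu (2016) and Dughmi et al. (2017).

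Another literature asks informed agents to report the prior (Caillaud and Robert, 2005; Tang, Tao and Wang, 2026). Our agents need not know the prior, and our lower bounds do not cover such mechanisms.

Several of our tools are borrowed. The almost-everywhere form of the lower bound follows Le Cam's (1953) treatment of superefficiency. Lagrangian coefficients are read as virtual values in Cai, Devanur and Weinberg (2016). Tame geometry yields generic properties of convex programs in Bolte, Daniilidis and Lewis (2011). The link between analyticity and exponentially accurate simulation appears in Nacu and Peres (2005), and unbiased estimation of a polynomial approximation is used by Cai and Low (2011).

## 2 The Setting

Let $V$ be a finite set of type profiles. The prior is $D_\theta\in\Delta(V)$, where $\theta$ ranges over an open set $\Theta\subseteq\mathbb R^m$. The designer knows that $\theta$ lies in a compact set $\mathcal F\subset\Theta$ with nonempty interior. We also call $\theta$ a prior. "Almost every" refers to Lebesgue measure on $\mathcal F$.

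A *rule* is a direct mechanism that uses no samples. The rules form a compact convex set $X\subset\mathbb R^N$, with convex combinations representing randomization. For example, a rule may list, for each report profile, the expected payoffs of the designer and of each type. Under $\theta$, rule $x$ gives the designer $\langle a_0(\theta),x\rangle$. It is *feasible at $\theta$* if
$$
\langle a_j(\theta),x\rangle\ge0,\qquad j=1,\dots,J.
$$
These are the incentive, participation, obedience or budget constraints. Constant terms are handled by a coordinate fixed at one. Requirements that do not involve the prior, such as dominant strategies, can be built into $X$. Write $\mathrm{OPT}(\theta)$ for the optimal payoff and $X^*(\theta)$ for the set of optimal rules.

A set or map is *tame* if it is definable in $\mathbb R_{\mathrm{an},\exp}$. This means that it has a finite description using polynomials, the exponential function, analytic functions restricted to compact boxes, inequalities, Boolean operations, and quantifiers over the reals. Logarithms and real powers are tame.

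We maintain three assumptions throughout.

1. **Identification.** Every $D_\theta$ has full support. The map $\theta\mapsto D_\theta$ is injective and has an injective derivative.
2. **Strict feasibility.** At every $\theta\in\mathcal F$, some rule satisfies all $J$ constraints strictly.
3. **Tameness.** The sets $X$ and $\mathcal F$ are tame. The maps $D_\theta,a_0,\dots,a_J$ are tame and analytic in $\theta$.

**Definition 1.** A *$k$-sample mechanism* is a map $\hat x:V^k\to X$. Its argument $s$ consists of $k$ independent draws from $D_\theta$, independent of the current types. Its *mean* is $\bar x(\theta)=\mathbb E_\theta[\hat x(s)]$, and its *loss* is
$$
L(\theta)=\mathrm{OPT}(\theta)-\langle a_0(\theta),\bar x(\theta)\rangle .
$$
It is *feasible* if $\bar x(\theta)$ is feasible at $\theta$ for every $\theta\in\mathcal F$.

Agents who have not seen $s$ face the rule $\bar x(\theta)$. In a feasible mechanism their constraints therefore hold whatever they believe about $\theta\in\mathcal F$.

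**Auctions.** Our leading application is the *separable auction problem*. One item is sold. A profile lists the buyers' positive values $v_i$, and possibly a public signal observed after bidding. Buyer $i$ wins with probability $q_i$, pays $p_i\in[-\bar p,\bar p]$, and has utility $v_iq_i-\varphi_i(p_i)$. The function $\varphi_i$ is analytic near $[-\bar p,\bar p]$, with $\varphi_i(0)=0$ and $\varphi_i'>0$. Each buyer is either *risk neutral*, with $\varphi_i(p)=p$, or *risk averse*, with $\varphi_i''>0$. The seller maximizes revenue subject to Bayesian incentive compatibility and interim individual rationality.

Here $X$ is a product. For each profile it has one factor $\{q\ge0:\sum_iq_i\le1\}$ and, for each buyer, one factor
$$
H_i=\mathrm{conv}\{(p,\varphi_i(p)):|p|\le\bar p\},
$$
which records expected payment and expected disutility. Strict feasibility always holds: for small $\epsilon$, give report $v_i$ the winning probability $\epsilon v_i$ and the disutility $\epsilon v_i^2/2$.

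**Shadow prices.** For $\lambda\in\mathbb R^J_+$, define the vector of *virtual values*
$$
y(\theta,\lambda)=a_0(\theta)+\sum_{j\ge1}\lambda_ja_j(\theta).
$$
Let $\Lambda(\theta)$ be the set of $\lambda\ge 0$ with $\max_{x\in X}\langle y(\theta,\lambda),x\rangle=\mathrm{OPT}(\theta)$. By Lagrangian duality under strict feasibility, this set is nonempty, compact and convex (Rockafellar, 1970, §§28–29). For $\lambda\in\Lambda(\theta)$,
$$
\mathrm{OPT}(\theta)-\langle a_0(\theta),x\rangle=\big[\mathrm{OPT}(\theta)-\langle y(\theta,\lambda),x\rangle\big]+\sum_{j\ge1}\lambda_j\langle a_j(\theta),x\rangle. \tag{1}
$$
If $x$ is feasible, every term on the right is nonnegative. Thus every optimal rule maximizes $\langle y(\theta,\lambda),\cdot\rangle$ over $X$, and its constraint $j$ binds whenever $\lambda_j>0$.

By compactness, there are $\gamma>0$ and rules $z(\theta)$ such that
$$
\langle a_j(\theta),z(\theta)\rangle\ge3\gamma\qquad\text{for all }\theta\in\mathcal F,\ j\ge1. \tag{2}
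$$
Since $\langle y(\theta,\lambda),z(\theta)\rangle\le\mathrm{OPT}(\theta)$, shadow prices are uniformly bounded. The inequality $\mathrm{OPT}(\theta')\le\max_{x\in X}\langle y(\theta',\lambda),x\rangle$, applied with $\lambda\in\Lambda(\theta)$, then shows that $\mathrm{OPT}$ is Lipschitz on $\mathcal F$.

The letters $C$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line.

## 3 Why Statistical Inference Is Slow

We begin with a risk-averse version of the simplest Crémer–McLean problem, in the public-signal form of Riordan and Sappington (1988).

**Example 1.** One buyer has value 2 with probability $f$ and value 1 otherwise. A signal $\omega\in\{0,1\}$ equals 1 with probability $\alpha$ given value 1, and with probability $\beta$ given value 2. The set $\mathcal F$ is a compact box of parameters $\theta=(f,\alpha,\beta)\in(0,1)^3$ on which $\alpha<\beta$. Disutility $d$ corresponds to the payment $\varphi^{-1}(d)=d-\rho d^2/2$.

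Take $\bar p$ large and then $\rho>0$ small. The unique optimal rule always sells. The high type bears disutility 2, and the low type bears
$$
d(\omega)=1+\frac{\omega-\alpha}{\beta-\alpha}.
$$
Both participation constraints and the downward incentive constraint have positive shadow prices (Appendix A.1).

A seller who underestimates $\alpha$ and runs the resulting rule violates the low type's participation constraint. To be safe with high probability, she must leave him a margin comparable to her estimation error. The same obstacle arises in general.

**Definition 2.** A $k$-sample mechanism is *inference-based with error $\delta$* if, for every $\theta\in\mathcal F$, the selected rule $\hat x(s)$ is feasible at $\theta$ with probability at least $1-\delta$. Its *shortfall* is
$$
\mathbb E_\theta\big[(\mathrm{OPT}(\theta)-\langle a_0(\theta),\hat x(s)\rangle)\,\mathbf 1\{\hat x(s)\text{ is feasible at }\theta\}\big].
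$$

The case $\delta=0$ corresponds to the signal-feasible mechanisms of Fu et al. The shortfall treats inference generously, since it credits an infeasible selection with the optimal payoff.

Call an interior prior $\theta$ *sensitive* if there is $\lambda\in\Lambda(\theta)$ with the following property: for every $x\in X^*(\theta)$, some $j$ has $\lambda_j>0$ and $\nabla_\theta\langle a_j(\theta),x\rangle\ne0$. The gradient is taken with $x$ fixed. In Example 1 every interior prior is sensitive, because the low type's utility has derivative $-1/(\beta-\alpha)$ in $\alpha$.

**Theorem 1.** *Let $\theta$ be sensitive and $\delta<1/3$. There is $c>0$ such that, for all large $k$, every inference-based $k$-sample mechanism with error $\delta$ has shortfall at least $c/\sqrt k$ at $\theta$.*

The proof is in Appendix A.1. A rule with smaller shortfall has almost no slack in some costly constraint. It therefore fails at about half of the nearby priors, and the samples cannot exclude those priors.

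## 4 The Cost of Not Knowing the Prior

We first define the constant in the main theorem. Let $\Sigma(\theta)$ be the inverse of the Fisher information
$$
\sum_{v\in V}\frac{\nabla D_\theta(v)\nabla D_\theta(v)^{\top}}{D_\theta(v)}.
$$
For a smooth scalar or vector function $g$ of $\theta$, put
$$
\mathcal Bg=\tfrac12\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_bg .
$$

A *solution* on an open subset of $\mathcal F$ is a pair of analytic maps $x(\theta)\in X^*(\theta)$ and $\lambda(\theta)\in\Lambda(\theta)$. Write $y(\theta)=y(\theta,\lambda(\theta))$. The *cost* of the solution is
$$
\kappa(\theta)=\tfrac12\sum_{a,b}\Sigma_{ab}(\theta)\,\langle\partial_ay(\theta),\partial_bx(\theta)\rangle. \tag{3}
$$

**Lemma 1.** *Every solution satisfies $\langle y(\theta,\lambda'),\partial_bx(\theta)\rangle=0$ for all $\lambda'\in\Lambda(\theta)$ and all $b$. Moreover,*
$$
\kappa=-\langle y,\mathcal Bx\rangle=\mathcal B\,\mathrm{OPT}-\langle\mathcal By,x\rangle\ge0 .
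$$

*Proof.* The function $\theta'\mapsto\langle y(\theta,\lambda'),x(\theta')\rangle$ is maximized at $\theta'=\theta$. This gives the first claim and $\langle y,\mathcal Bx\rangle\le0$. Differentiating $\langle y,\partial_bx\rangle=0$ gives the first expression for $\kappa$. Since $\mathrm{OPT}=\langle y,x\rangle$, we have $\partial_b\mathrm{OPT}=\langle\partial_by,x\rangle$. Differentiating again gives the second expression. ∎

When optimal rules or shadow prices are not unique, different solutions may have different costs. The relevant solution is a saddle point.

**Definition 3.** A solution is *balanced* if, at every $\theta$ in its domain,
$$
-\langle y(\theta,\lambda'),\mathcal Bx(\theta)\rangle\ \le\ \kappa(\theta)\ \le\ \mathcal B\,\mathrm{OPT}(\theta)-\langle\mathcal By(\theta),x'\rangle \tag{4}
$$
for all $\lambda'\in\Lambda(\theta)$ and $x'\in X^*(\theta)$.

By Lemma 1, this is automatic when both sets are singletons.

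**Lemma 2.** *There is a tame balanced solution on a tame open set $R\subseteq\mathcal F$ of full measure. Any two balanced solutions have the same cost on their common domain.*

The proof is in Appendix A.2. Fix such a solution, with cost $\kappa$, and extend $x(\cdot)$ to $\mathcal F$ by arbitrary optimal rules.

**Theorem 2.** *Under Assumptions 1–3, the following hold.*

1. *For all large $k$ there are feasible $k$-sample mechanisms whose losses satisfy $\sup_{\mathcal F}L_k=O(k^{-1/2})$ and*
$$
\lim_{k\to\infty}kL_k(\theta)=\kappa(\theta)\quad\text{for almost every }\theta.
$$
*If $X$ is a polytope, they satisfy $L_k(\theta)\le C(\theta)e^{-c(\theta)k}$, with $c(\theta)>0$, for almost every $\theta$.*

2. *Every sequence of feasible $k$-sample mechanisms satisfies*
$$
\liminf_{k\to\infty}\int_EkL_k(\theta)\,d\theta\ge\int_E\kappa(\theta)\,d\theta
$$
*for every measurable $E\subseteq\mathcal F$. Consequently, $\limsup_k kL_k(\theta)\ge\kappa(\theta)$ for almost every $\theta$.*

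The exponential rate cannot be improved in general. Suppose that no rule maximizes both $\langle y(\theta),\cdot\rangle$ and $\langle y(\theta'),\cdot\rangle$. Then the bracketed terms in (1) at these two priors sum to at least a positive constant on $X$. Each sample sequence has probability at least $e^{-Ck}$ under both priors. Hence every feasible mechanism has $L_k(\theta)+L_k(\theta')\ge ce^{-Ck}$.

We interpret $\kappa$ in Section 4.1 and prove the two parts of the theorem in Sections 4.2 and 4.3.

### 4.1 The Cost Is a Risk Premium

**Theorem 3.** *In the separable auction problem, the optimal payments $p_i(v;\theta)$ of the risk-averse buyers are deterministic and unique. For almost every $\theta$,*
$$
\kappa(\theta)=\frac12\sum_{v}D_\theta(v)\sum_{i\text{ risk averse}}\frac{\varphi_i''(p_i(v;\theta))}{\varphi_i'(p_i(v;\theta))}\;\nabla p_i(v;\theta)^{\top}\,\Sigma(\theta)\,\nabla p_i(v;\theta). \tag{5}
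$$
*At almost every $\theta$ with $\kappa(\theta)=0$, the mechanisms constructed for Theorem 2 have exponentially small loss.*

The proof is in Appendix A.2. The ratio $\varphi_i''/\varphi_i'$ is the coefficient of absolute risk aversion (Pratt, 1964). The quadratic form, divided by $k$, is the Cramér–Rao bound for estimating the optimal payment.

Outside a null set there are thus only two cases. If some risk-averse buyer's optimal payment moves with the prior, the loss has order $1/k$. Otherwise it is exponentially small.

**Example 2.** Return to Example 1. Each term of (5) reduces to $\rho\,\nabla d^\top\Sigma\nabla d$, and
$$
\Sigma=\mathrm{diag}\Big(f(1-f),\ \frac{\alpha(1-\alpha)}{1-f},\ \frac{\beta(1-\beta)}{f}\Big),\qquad
\nabla d(\omega)=\frac{(0,\ \omega-\beta,\ \alpha-\omega)}{(\beta-\alpha)^2}.
$$
The high type's payment does not move. Therefore
$$
\kappa=\frac{\rho\,\alpha(1-\alpha)}{2(\beta-\alpha)^4}\Big[\alpha(1-\alpha)+(\beta-\alpha)^2+\frac{1-f}{f}\beta(1-\beta)\Big].
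$$
At $(f,\alpha,\beta)=(\tfrac12,\tfrac14,\tfrac34)$, this equals $15\rho/16$. For comparison, a seller who knows this prior already pays a risk premium of $3\rho/16$ on the low type's lottery.

### 4.2 The Upper Bound on the Loss

The mechanism starts from the optimal rule for the maximum likelihood estimate. On small regions where that rule is smooth, we correct its bias. We then join the regions so that the constraints hold at every prior, including priors where the optimal rule jumps.

Let $\hat D$ be the empirical distribution of $s$, and let $\hat e=|\hat D-D_\theta|$ be its Euclidean error. Hoeffding's inequality gives constants depending only on $|V|$ such that
$$
\Pr\nolimits_\theta[\hat e\ge u]\le C_0\exp(-c_0ku^2). \tag{6}
$$
For $\pi\in\Delta(V)$, let $t(\pi)$ maximize $\sum_v\pi(v)\log D_\theta(v)$ over $\mathcal F$. Put $\hat\theta=t(\hat D)$. The following standard facts are proved in Appendix A.2.

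**Lemma 3.** *For all $\pi$ and all $\theta\in\mathcal F$, we have $|t(\pi)-\theta|\le C|\pi-D_\theta|$. If $\theta$ is interior, then $t$ is analytic near $D_\theta$, and its derivative at $D_\theta$ is $h\mapsto\Sigma(\theta)\sum_vh(v)\nabla\log D_\theta(v)$.*

**Definition 4.** A *local mechanism* consists of a relatively open set $Q\subseteq\Delta(V)$, called its domain, and $k$-sample mechanisms $\xi_k$ that satisfy the following for all $k$ above some threshold.

- **(L1)** If $\theta\in\mathcal F$ and $D_\theta\in Q$, then $\mathbb E_\theta\xi_k$ is feasible at $\theta$.
- **(L2)** $|\langle a_j(\theta),\xi_k(s)-\xi_k(s')\rangle|\le\gamma$ for all $\theta\in\mathcal F$, $j\ge1$, $s$ and $s'$.
- **(L3)** If $\hat D\in Q$, then $|\xi_k(s)-x(\hat\theta)|\le k^{-1/2}$.

These properties survive shrinking $Q$.

**Lemma 4.** *For every $\theta_0\in R$ and $\eta>0$, there is a local mechanism with $D_{\theta_0}\in Q$ such that, above its threshold, $|kL_k(\theta)-\kappa(\theta)|\le\eta$ whenever $D_\theta\in Q$.*

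*Proof.* Let $x_0=x(\theta_0)$. Define $\psi(\pi)=x(t(\pi))$ on a small ball around $D_{\theta_0}$, and $\psi(\pi)=x_0$ outside it. Choose the ball so that $\psi$ is analytic on it and each $\langle a_j(\theta),\psi(\cdot)\rangle$ varies by at most $\gamma$. Taylor's theorem and (6) give, uniformly near $\theta_0$,
$$
\mathbb E_\theta\,\psi(\hat D)=x(\theta)+b(\theta)/k+O(k^{-3/2}),
$$
with $b$ continuous.

By Lemma 3, the derivative of $t$ carries the covariance of one sample to $\Sigma(\theta)$. The chain rule then shows that $b$ equals $\mathcal Bx$ plus a linear combination of the vectors $\partial_ax$. Write $b_0=b(\theta_0)$ and $\kappa_0=\kappa(\theta_0)$. Lemma 1 and (4) imply
$$
\langle y(\theta_0,\lambda'),b_0\rangle\ge-\kappa_0\qquad\text{for all }\lambda'\in\Lambda(\theta_0), \tag{7}
$$
with equality at $\lambda'=\lambda(\theta_0)$.

Let $I$ be the set of constraints that bind at $(\theta_0,x_0)$. Let $T$ be the convex cone $\{M(x'-x_0):M\ge0,\ x'\in X\}$. We claim that some $u\in T$ satisfies
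$$
\langle a_0(\theta_0),b_0+u\rangle+\kappa_0+\eta/2>0,\qquad\langle a_j(\theta_0),b_0+u\rangle>0\quad(j\in I). \tag{8}
$$
Otherwise, the convex set of left-hand sides misses the open positive orthant. Separation gives nonnegative numbers $\mu_0$ and $(\mu_j)_{j\in I}$, not all zero, with
$$
\mu_0(\kappa_0+\eta/2)+\Big\langle\mu_0a_0(\theta_0)+\sum_{j\in I}\mu_ja_j(\theta_0),\ b_0+u\Big\rangle\le0\qquad(u\in T).
$$
Since $T$ is a cone, the linear functional in this inequality is nonpositive on $T$. If $\mu_0=0$, the choice $u=z(\theta_0)-x_0$ contradicts (2). So normalize $\mu_0=1$, and set $\mu_j=0$ for $j\notin I$. Then $x_0$ maximizes $\langle y(\theta_0,\mu),\cdot\rangle$ over $X$, with value $\mathrm{OPT}(\theta_0)$. Hence $\mu\in\Lambda(\theta_0)$, and the choice $u=0$ contradicts (7). This proves the claim.

The vector $u$ in (8) also satisfies
$$
\langle a_0(\theta_0),b_0+u\rangle\le\langle y(\theta_0),b_0+u\rangle\le-\kappa_0, \tag{9}
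$$
because $\lambda(\theta_0)$ is supported on $I$ and $\langle y(\theta_0),u\rangle\le0$.

Write $u=M(x'-x_0)$ and, for $k\ge M$, set
$$
\xi_k=(1-M/k)\,\psi(\hat D)+(M/k)\,x'.
$$
Properties (L2) and (L3) hold for large $k$. The mean of $\xi_k$ is
$$
x(\theta)+\frac{b(\theta)+M(x'-x(\theta))}{k}+O(k^{-3/2}).
$$
Take $Q$ small. For $j\in I$, the first term contributes nonnegative slack, and by (8) the second contributes at least $c/k$. For $j\notin I$, the first term contributes slack bounded away from zero. This gives (L1). The loss estimate follows from (8), (9) and continuity. ∎

Call $\theta_0\in R$ *flat* if $x(\theta)$ stays in the relative interior of one face of $X$ for all $\theta$ near $\theta_0$. The functional $\langle y(\theta_0),\cdot\rangle$ is then constant on that face, so $\kappa(\theta_0)=0$ by Lemma 1. At a flat prior, the bias can be corrected to an order proportional to $k$ without leaving $X$.

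**Lemma 5.** *For every flat $\theta_0$, there is a local mechanism with $D_{\theta_0}\in Q$ whose loss is at most $Ce^{-ck}$ whenever $D_\theta\in Q$.*

The proof is in Appendix A.2.

We now join local mechanisms. Given disjoint domains $Q_i$, define $r(\pi)=\min\{1,\mathrm{dist}(\pi,\Delta(V)\setminus Q_i)\}$ for $\pi\in Q_i$, and $r(\pi)=0$ elsewhere. This function is 1-Lipschitz.

**Lemma 6.** *There are constants $k_0,C,c$, depending only on the design problem, with the following property. Let $k\ge k_0$, and let $(Q_i,\xi^i)$ be any collection with disjoint domains that satisfies (L1)–(L3) at this $k$. Then some feasible $k$-sample mechanism has loss at most $Ck^{-1/2}$ on $\mathcal F$. Whenever $D_\theta\in Q_i$, its loss differs from that of $\xi^i$ by at most $C\exp(-ck\,r(D_\theta)^2)$.*

*Proof.* Let $\xi=\xi^i(s)$ if $\hat D\in Q_i$, and let $\xi=x(\hat\theta)$ if $\hat D$ lies in no domain. Fix $\theta\in\mathcal F$. Property (L3), Lemma 3 and Lipschitz continuity give
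$$
\langle a_j(\theta),\xi\rangle\ge-C(\hat e+k^{-1/2}),\qquad\langle a_0(\theta),\xi\rangle\ge\mathrm{OPT}(\theta)-C(\hat e+k^{-1/2}). \tag{10}
$$
By (2), there is $e_0\in(0,1]$, independent of $\theta$, such that $\langle a_j(\theta),z(\hat\theta)\rangle\ge2\gamma$ whenever $\hat e\le e_0$. Put
$$
c_1=c_0e_0^2,\qquad r_0=r(D_\theta),\qquad\varepsilon=\min\{k^{-1/2},\exp(-c_1kr_0^2)\}.
$$
By (6), $\Pr[\hat e>e_0]\le C\varepsilon$.

We first show that
$$
\mathbb E\min\{\langle a_j(\theta),\xi\rangle,\gamma\}\ge-C\varepsilon. \tag{11}
$$
The lower bound $-Ck^{-1/2}$ follows from (10), and it suffices if $r_0=0$. If $r_0>0$, then $D_\theta\in Q_i$ for some $i$, and $\xi=\xi^i$ except with probability at most $C_0\exp(-c_0kr_0^2)$. It remains to note that $\mathbb E\min\{\langle a_j(\theta),\xi^i\rangle,\gamma\}\ge0$. If the slack of $\xi^i$ never exceeds $\gamma$, this is (L1). If it sometimes does, then by (L2) it is never negative.

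For a constant $A$ to be chosen and $k\ge A^2$, define
$$
w=A\min\{k^{-1/2},\exp(-c_1k\,r(\hat D)^2/2)\},\qquad\hat x=(1-w)\xi+w\,z(\hat\theta).
$$
For every real $g$ and $w\in[0,1]$, we have $(1-w)g+2\gamma w\ge\min\{g,\gamma\}+\gamma w$. Together with (11) and the bound on $\Pr[\hat e>e_0]$, this yields
$$
\mathbb E\langle a_j(\theta),\hat x\rangle\ge\gamma\,\mathbb Ew-C\varepsilon,
$$
where $C$ does not depend on $A$.

By (6), there is a constant $u_0$ such that $k\hat e^2\le u_0$ with probability at least $1/2$. On that event, $k\,r(\hat D)^2/2\le kr_0^2+u_0$. Therefore $\mathbb Ew\ge\frac12A\exp(-c_1u_0)\,\varepsilon$. A sufficiently large $A$ makes $\hat x$ feasible at every prior.

The uniform loss bound follows from (10) and $w\le Ak^{-1/2}$. Finally, suppose that $D_\theta\in Q_i$. When $\hat e<r_0/2$, we have $\xi=\xi^i$ and $w\le A\exp(-c_1kr_0^2/8)$. Bounding the complementary event by (6) proves the last claim. ∎

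*Proof of Theorem 2, part 1.* Let $\Phi$ be the set of flat priors, and let $U=R\setminus\mathrm{cl}\,\Phi$. Appendix A.2 shows that $\Phi$ is open with a null boundary, and that it has full measure when $X$ is a polytope.

By Vitali's covering theorem, almost all of $\Phi$ is covered by disjoint open balls $N_i\subseteq\Phi$, each mapped by $\theta\mapsto D_\theta$ into the domain $Q_i$ of a mechanism from Lemma 5. We may take $t$ continuous on $Q_i$. Replace $Q_i$ by $Q_i\cap t^{-1}(N_i)$. The domains are now disjoint, and $Q_i$ still contains $D_\theta$ for $\theta\in N_i$.

For each integer $\nu\ge1$, cover almost all of $U$ in the same way, using Lemma 4 with $\eta=1/\nu$. Choose $E_\nu\subseteq U$, omitting measure at most $2^{-\nu}$, so that its priors lie in finitely many of these domains and $r(D_\theta)$ is bounded away from zero on it. Choose increasing integers $k_\nu\ge k_0$ above the thresholds of these finitely many mechanisms. Take them large enough that the error in Lemma 6 is at most $1/(\nu k)$ on $E_\nu$ for all $k\ge k_\nu$.

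For $k_\nu\le k<k_{\nu+1}$, apply Lemma 6 to those members of the flat collection and the $\nu$-th collection whose thresholds have been reached. The resulting mechanism is feasible and has uniform loss $O(k^{-1/2})$. On $E_\nu$ it satisfies $|kL_k-\kappa|\le2/\nu$. By the Borel–Cantelli lemma, almost every prior in $U$ belongs to $E_\nu$ for all large $\nu$.

The flat collection does not change with $\nu$. The loss is therefore exponentially small at almost every flat prior, where $\kappa=0$. ∎

### 4.3 The Lower Bound on the Loss

Shadow prices turn the constrained problem into an unconstrained statistical decision problem. We bound its Bayes risk using the following consequence of the Bernstein–von Mises theorem, proved in Appendix A.2.

**Lemma 7.** *Let $E$ be a subset of positive measure of a closed ball $B\subset R$. Draw $\theta$ uniformly from $E$, and then draw $k$ samples $s$ from $D_\theta$. With $\bar\theta=\mathbb E[\theta\mid s]$,*
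$$
\mathbb E|\theta-\bar\theta|^4=O(k^{-2}),\qquad\mathbb E\,\|k\,\mathrm{Cov}(\theta\mid s)-\Sigma(\theta)\|\to0 .
$$

*Proof of Theorem 2, part 2.* First take $E$, $B$ and $\theta$ as in Lemma 7. Define
$$
\Gamma(\theta,x')=\mathrm{OPT}(\theta)-\langle y(\theta),x'\rangle .
$$
This function is nonnegative on $R\times X$ and affine in $x'$. Its first three derivatives in $\theta$ are bounded on $B\times X$. By feasibility and (1),
$$
\mathbb EL_k(\theta)\ge\mathbb E\,\Gamma(\theta,\bar x_k(\theta))=\mathbb E\,\Gamma(\theta,\hat x_k(s)).
$$
Condition on $s$ and expand in $\theta$ around $\bar\theta\in B$. The constant term is nonnegative and the linear term has mean zero. Hence
$$
\mathbb E[\Gamma(\theta,\hat x_k)\mid s]\ge\tfrac12\mathrm{tr}\big(\nabla^2_\theta\Gamma(\bar\theta,\hat x_k)\,\mathrm{Cov}(\theta\mid s)\big)-C\,\mathbb E[|\theta-\bar\theta|^3\mid s].
$$
Multiply by $k$ and take expectations. By Lemma 7, the cubic term tends to zero. The same lemma lets us replace $k\,\mathrm{Cov}(\theta\mid s)$ by $\Sigma(\theta)$, and then $\bar\theta$ by $\theta$, with error $o(1)$. Since $\mathcal B\Gamma$ is affine in its second argument,
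$$
k\,\mathbb EL_k(\theta)\ge\mathbb E\big[(\mathcal B\Gamma)(\theta,\bar x_k(\theta))\big]-o(1). \tag{12}
$$

We may assume that the lower limit of the left side is finite, and pass to a subsequence attaining it. Along that subsequence $L_k\to0$ in $L^1(E)$. Along a further subsequence, $L_k(\theta)\to0$ almost everywhere in $E$. At each such $\theta$, every limit point of $\bar x_k(\theta)$ is feasible and optimal. The second inequality in (4) therefore gives
$$
\liminf_k\,(\mathcal B\Gamma)(\theta,\bar x_k(\theta))\ge\kappa(\theta).
$$
The integrands in (12) are uniformly bounded, so Fatou's lemma proves the integral bound for $E$.

Up to a null set, any measurable subset of $\mathcal F$ is a countable disjoint union of such sets. Since $L_k\ge0$, the bound extends by summation.

Finally, suppose that $\limsup_k kL_k<\kappa$ on a set of positive measure. Then there are $\eta>0$, an integer $k'$, and a set of positive measure on which $\kappa$ is bounded and $kL_k\le\kappa-\eta$ for all $k\ge k'$. This contradicts the integral bound. ∎

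## 5 Discussion

The advantage of using samples directly does not depend on full surplus extraction, unbounded bets or a finite list of priors. Under our assumptions, and at almost every prior, bounding the payments of risk-neutral agents leaves the loss exponentially small. Risk aversion can raise it to order $1/k$. Both are far below the shortfall of inference at sensitive priors.

Strict feasibility cannot simply be dropped. Let the samples be Bernoulli($\theta$), with $\mathcal F=[1/4,3/4]$. Let the designer maximize $x\in[0,1]$ subject to $(\theta-1/2)x\ge0$. The mean of a feasible mechanism is a polynomial in $\theta$ that vanishes below $1/2$, so it vanishes everywhere. The loss above $1/2$ is one for every $k$.

Our fast rates are pointwise, and they may require many samples near priors where the optimum changes form. The uniform guarantee that we prove is $O(k^{-1/2})$. We have not addressed computation. The main open case is a continuum of types, where adjacent incentive constraints leave no uniform slack.

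## References

Akhtar, Z., A. S. Bedi and K. Rajawat (2021). Conservative stochastic optimization with expectation constraints. arXiv:2008.05758.

Albert, M., V. Conitzer, G. Lopomo and P. Stone (2022). Mechanism design for correlated valuations: Efficient methods for revenue maximization. *Operations Research* 70.

Albert, M., V. Conitzer and P. Stone (2017). Mechanism design with unknown correlated distributions: Can we learn optimal mechanisms? *AAMAS*.

Bolte, J., A. Daniilidis and A. S. Lewis (2011). Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research* 36.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cai, Y., N. Devanur and S. M. Weinberg (2016). A duality based unified approach to Bayesian mechanism design. *STOC*.

Caillaud, B. and J. Robert (2005). Implementation of the revenue-maximizing auction by an ignorant seller. *Review of Economic Design* 9.

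Crémer, J. and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.

Dughmi, S., J. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.

Dughmi, S. and H. Xu (2016). Algorithmic Bayesian persuasion. *STOC*.

Eső, P. (2005). An optimal auction with correlated values and risk aversion. *Journal of Economic Theory* 125.

Fu, H., N. Haghpanah, J. Hartline and R. Kleinberg (2021). Full surplus extraction from samples. *Journal of Economic Theory* 193.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1.

Nacu, Ş. and Y. Peres (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.

Pratt, J. W. (1964). Risk aversion in the small and in the large. *Econometrica* 32.

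Riordan, M. and D. Sappington (1988). Optimal contracts with public ex post information. *Journal of Economic Theory* 45.

Robert, J. (1991). Continuity in auction design. *Journal of Economic Theory* 55.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Segal, I. (2003). Optimal pricing mechanisms with unknown demand. *American Economic Review* 93.

Tang, Z. G., Y. Tao and S. Wang (2026). Pricing with an informed buyer. arXiv:2602.18038.

van den Dries, L. and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85.

van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xue, S., Y. Sun and M. Yurochkin (2022). Calibrated data-dependent constraints with exact satisfaction guarantees. *NeurIPS*; arXiv:2301.06195.

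Yang, C. and X. Bei (2021). Learning optimal auctions with correlated valuations from samples. *ICML*.

Zu, Y., K. Iyer and H. Xu (2021). Learning to persuade on the fly: Robustness against ignorance. arXiv:2102.10156.

## A Missing Proofs

### A.1 Proofs from Section 3

#### A.1.1 Verification of Example 1

The stated rule is feasible. Both participation constraints and the downward incentive constraint bind. Write the constraints conditional on the buyer's value. Give the downward incentive constraint the multiplier $\mu$, and the participation constraints the multipliers $\lambda_1,\lambda_2$, where
$$
\mu=\frac{\rho(1-f)\alpha(1-\alpha)}{(\beta-\alpha)^2},\qquad\lambda_1=(1-f)(1-\rho)+\mu,\qquad\lambda_2=f(1-2\rho)-\mu .
$$
For small $\rho$ these are positive, and every winning probability has a positive Lagrangian coefficient.

For a given disutility $d$, the Lagrangian is uniquely maximized by the payment $d-\rho d^2/2$. It is then strictly concave in the disutilities. The first-order conditions are $f(1-2\rho)=\lambda_2+\mu$ and
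$$
(1-f)(1-\rho d(\omega))=\lambda_1-\mu\Big(1+\frac{(\beta-\alpha)(\omega-\alpha)}{\alpha(1-\alpha)}\Big).
$$
The last factor is the likelihood ratio of $\omega$ under the two values. Both conditions hold. The rule is therefore the unique maximizer of the Lagrangian, and hence the unique optimum. ∎

#### A.1.2 Proof of Theorem 1

Suppose that the theorem fails. Along a subsequence there are then mechanisms with shortfall $o(k^{-1/2})$ at $\theta$. By Markov's inequality, there is $\epsilon_k\to0$ such that the event
$$
H_k=\{\hat x\text{ is feasible at }\theta\text{ and }\mathrm{OPT}(\theta)-\langle a_0(\theta),\hat x\rangle\le\epsilon_k/\sqrt k\}
$$
has probability at least $1-\delta-o(1)$ under $\theta$.

Let $\lambda$ witness sensitivity. On $H_k$, identity (1) gives $\lambda_j\langle a_j(\theta),\hat x\rangle\le\epsilon_k/\sqrt k$ for every $j$. By compactness, the distance from $\hat x$ to $X^*(\theta)$ tends to zero uniformly on $H_k$. Since $X^*(\theta)$ is compact, there is $g_0>0$ such that, for large $k$, each $s\in H_k$ has an index $j=j(s)$ with $\lambda_j>0$ whose gradient $g(s)=\nabla_\theta\langle a_j(\theta),\hat x(s)\rangle$ has norm at least $g_0$.

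Fix $\tau>0$. Draw $h$ uniformly from the unit sphere, independently of $s$, and put $\theta'=\theta+\tau h/\sqrt k$. For large $k$ this lies in $\mathcal F$. Uniformly on $H_k$,
$$
\sqrt k\,\langle a_{j(s)}(\theta'),\hat x(s)\rangle\le\tau\langle g(s),h\rangle+o(1).
$$
The right side is negative with probability $1/2-o(1)$ over $h$. So for some choice of $h$,
$$
\Pr\nolimits_\theta[\hat x\text{ is infeasible at }\theta']\ge(1-\delta)/2-o(1).
$$
The Kullback–Leibler divergence between $k$ samples from $D_\theta$ and $k$ samples from $D_{\theta'}$ is at most $C\tau^2$. By Pinsker's inequality, the probability above is at most $\delta+C\tau$. Letting $k\to\infty$ and then $\tau\to0$ gives $\delta\ge1/3$, a contradiction. ∎

### A.2 Proofs from Section 4

We use three facts about $\mathbb R_{\mathrm{an},\exp}$. They follow from definable choice and analytic cell decomposition (van den Dries and Miller, 1994, 1996).

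- **(T1)** A tame family of nonempty sets has a tame selection.
- **(T2)** The boundary of a tame subset of $\mathbb R^m$ is null.
- **(T3)** A tame map on an open set is analytic on a tame open subset of full measure.

Anything defined from tame objects by a first-order formula is tame. This includes derivatives, $\mathrm{OPT}$, and the families $X^*$ and $\Lambda$.

#### A.2.1 Proof of Lemma 2

By (T1), choose tame maps $x^0,\dots,x^N$ whose values at $\theta$ lie in $X^*(\theta)$ and span its affine hull. Repetitions are allowed. Choose $\lambda^0,\dots,\lambda^J$ for $\Lambda(\theta)$ in the same way. By (T2) and (T3), all these maps are analytic on a tame open set of full measure. Let $y^l(\theta)=y(\theta,\lambda^l(\theta))$, and let $K_{il}(\theta)$ be the cost of the solution $(x^i,\lambda^l)$.

For affine combinations $x'=\sum_i\alpha_ix^i(\theta)$ and $\lambda'=\sum_l\beta_l\lambda^l(\theta)$, define
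$$
K_\theta(x',\lambda')=\sum_{i,l}\alpha_i\beta_lK_{il}(\theta).
$$
Lemma 1 gives
$$
\sum_i\alpha_iK_{il}=\mathcal B\,\mathrm{OPT}-\langle\mathcal By^l,x'\rangle,\qquad\sum_l\beta_lK_{il}=-\langle y(\theta,\lambda'),\mathcal Bx^i\rangle. \tag{13}
$$
Hence $K_\theta$ does not depend on the representations chosen. It is affine in each argument and is tame jointly with $\theta$.

By the minimax theorem, $K_\theta$ has a saddle point on $X^*(\theta)\times\Lambda(\theta)$, with the first argument minimizing. Select one tamely and call it $(x(\theta),\lambda(\theta))$. By (T3), this is a solution on a tame open set $R$ of full measure.

Apply Lemma 1 to the solutions $(x,\lambda^l)$ and $(x^i,\lambda)$. By (13),
$$
-\langle y^l,\mathcal Bx\rangle=K_\theta(x(\theta),\lambda^l(\theta)),\qquad\mathcal B\,\mathrm{OPT}-\langle\mathcal By,x^i\rangle=K_\theta(x^i(\theta),\lambda(\theta)).
$$
Taking affine combinations, the three expressions in (4) become $K_\theta(x(\theta),\lambda')$, $K_\theta(x(\theta),\lambda(\theta))$ and $K_\theta(x',\lambda(\theta))$. Thus (4) is the saddle-point property.

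For uniqueness, let $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ be balanced, with costs $\kappa$ and $\tilde\kappa$. By Lemma 1 and (4), the cost of the solution $(x,\tilde\lambda)$ is at most $\kappa$ and at least $\tilde\kappa$. By symmetry, $\kappa=\tilde\kappa$. ∎

#### A.2.2 The Set of Flat Priors

The set $\Phi$ is open by definition. Two points of $X$ lie in the relative interior of the same face exactly when they coincide or their segment extends within $X$ beyond both ends. This is a first-order condition. Hence $\Phi$ is tame, and its boundary is null by (T2).

If $X$ is a polytope, the relative interiors of its finitely many faces partition it. Their preimages under $x(\cdot)$ form a finite tame partition of $R$. By (T2), almost every prior is interior to one part, and is therefore flat. ∎

#### A.2.3 Proof of Theorem 3

Every $(p,d)\in H_i$ satisfies $p\le\varphi_i^{-1}(d)$. Raising $p$ to $\varphi_i^{-1}(d)$ leaves the constraints unchanged and increases revenue. An optimal rule therefore uses only points on the graph of $\varphi_i$. For a risk-averse buyer, strict convexity implies that these points represent deterministic payments. It also implies uniqueness, because the average of two optimal rules is optimal, while the midpoint of two distinct graph points is off the graph.

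Since $X$ is a product, $\kappa=-\langle y,\mathcal Bx\rangle$ is a sum over its factors. On each factor, $x(\theta)$ maximizes the corresponding part of $\langle y(\theta),\cdot\rangle$.

The allocation factors and the risk-neutral payment factors are polytopes. By the argument in A.2.2, near almost every $\theta$ each such component stays in the relative interior of one face. The virtual-value functional is constant on that face, so these factors contribute zero.

Now take a risk-averse buyer $i$ and a profile $v$, and write $p=p_i(v;\theta)$. The relevant part of $y(\theta)$ has the form $(D_\theta(v),-\mu)$. Its contribution to $\kappa$ is
$$
-\big(D_\theta(v)-\mu\varphi_i'(p)\big)\mathcal Bp+\tfrac12\mu\,\varphi_i''(p)\,\nabla p^{\top}\Sigma\nabla p .
$$
If $|p|<\bar p$, the first-order condition gives $\mu=D_\theta(v)/\varphi_i'(p)$, and we obtain the term in (5). At almost every prior with $|p|=\bar p$, the payment is locally constant by (T2), so both expressions vanish. This proves (5).

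The set $\{\kappa=0\}$ is tame, so almost every point of it is interior. Near such a point, (5) and continuity force the risk-averse buyers' payments to be constant. Each then corresponds to a fixed extreme point of $H_i$. Together with the statement about polytope factors, this shows that almost every prior with $\kappa=0$ is flat. Section 4.2 gives exponentially small loss at almost every flat prior. ∎

#### A.2.4 Proof of Lemma 3

Assumption 1 and compactness give $|\theta-\theta'|\le C|D_\theta-D_{\theta'}|$ on $\mathcal F$. Pinsker's inequality and the definition of $t$ give
$$
\tfrac12|\pi-D_{t(\pi)}|^2\le\mathrm{KL}(\pi\|D_{t(\pi)})\le\mathrm{KL}(\pi\|D_\theta)\le\sum_v\frac{(\pi(v)-D_\theta(v))^2}{D_\theta(v)} .
$$
Probabilities are bounded away from zero on $\mathcal F$, so the first claim follows from the triangle inequality.

If $\theta$ is interior and $\pi$ is near $D_\theta$, then $t(\pi)$ is near $\theta$. It therefore solves $\sum_v\pi(v)\nabla\log D_t(v)=0$. At $(t,\pi)=(\theta,D_\theta)$, the Jacobian of this equation in $t$ is $-\Sigma(\theta)^{-1}$. The analytic implicit function theorem gives the second claim. ∎

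#### A.2.5 Proof of Lemma 5

Let $G$ be the face in the definition of flatness, and let $x_0=x(\theta_0)$. Represent $\pi\in\Delta(V)$ by the vector $h=\pi-D_{\theta_0}$ with one coordinate removed. Write $\|\cdot\|$ for the largest absolute entry of a vector or tensor. By Lemma 3, near $h=0$ there is a convergent expansion
$$
x(t(\pi))=x_0+\sum_{\ell\ge1}T_\ell(h^{\otimes\ell}).
$$
Each $T_\ell$ is linear and takes values in the subspace parallel to $G$. For some $M\ge2$, we have $|T_\ell(U)|\le M^\ell\|U\|$ for all $\ell$.

Choose $\delta>0$ so that the expansion holds for $\|h\|\le\delta$ and $13M\delta\le M^{-4}$. Require also that the ball of radius $26M\delta$ around $x_0$ in the affine hull of $G$ lies in $G$, and that each $\langle a_j(\theta),\cdot\rangle$ varies by at most $\gamma$ on this ball.

The samples, viewed as point masses, have coordinates $Y_1,\dots,Y_k$ with $\|Y_i\|\le1$. Let $h$ be their expectation and $\hat h$ their average. Let $U_\ell$ be the average of $Y_{i_1}\otimes\dots\otimes Y_{i_\ell}$ over all ordered tuples of distinct indices. Then
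$$
\mathbb EU_\ell=h^{\otimes\ell},\qquad\|U_\ell\|\le1,\qquad\|U_\ell-\hat h^{\otimes\ell}\|\le\ell^2/k. \tag{14}
$$
The last bound holds because a uniformly random tuple has a repeated index with probability at most $\ell^2/(2k)$.

*Step 1: a deterministic bound.* We claim that
$$
\|\hat h\|\le\delta\ \text{ and }\ \ell\le\delta^2k\quad\Longrightarrow\quad\|U_\ell\|\le(13\delta)^\ell. \tag{15}
$$
Take $u$ with $\|u\|_1\le1$, and put $b_i=\langle u,Y_i\rangle$. Then $\binom k\ell\langle U_\ell,u^{\otimes\ell}\rangle$ is the coefficient of $\zeta^\ell$ in $\prod_i(1+\zeta b_i)$. For complex $\sigma$, we have $|1+\sigma|\le\exp(\mathrm{Re}\,\sigma+|\sigma|^2/2)$. On the circle $|\zeta|=\ell/(k\delta)$, the product therefore has modulus at most
$$
\exp\big(k\delta|\zeta|+k|\zeta|^2/2\big)\le e^{3\ell/2}.
$$
Cauchy's estimate and $\binom k\ell\ge(k/\ell)^\ell$ give $|\langle U_\ell,u^{\otimes\ell}\rangle|\le(e^{3/2}\delta)^\ell$. By polarization, the norm of a symmetric $\ell$-linear form is at most $\ell^\ell/\ell!\le e^\ell$ times its norm on the diagonal. Since $e^{5/2}<13$, (15) follows.

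*Step 2: exponentially small bias.* For a small $\alpha\in(0,\delta^2]$, set
$$
S=x_0+\sum_{1\le\ell\le\alpha k}T_\ell(U_\ell).
$$
Let $S'=S$ if $\|\hat h\|\le\delta$, and $S'=x_0$ otherwise. By (15), $|S'-x_0|\le26M\delta$. Thus $S'$ takes values in $G$ and satisfies (L2).

Suppose that $\|h\|<\delta/2$. By (14), $\mathbb ES$ is the truncated series for $x(\theta)$, and so differs from $x(\theta)$ by an exponentially small amount. By (6) and (14),
$$
\mathbb E|S-S'|\le kM^{\alpha k}\,C_0\exp(-c_0k\delta^2/4).
$$
For small enough $\alpha$, we conclude that $|\mathbb E_\theta S'-x(\theta)|\le Ce^{-c_2k}$ for some $c_2>0$.

*Step 3: the local mechanism.* Put $w=e^{-c_2k/2}$ and $\xi_k=(1-w)S'+w\,z(\theta_0)$. Choose $Q\subseteq\{\|h\|<\delta/2\}$ so small that $\langle a_j(\theta),z(\theta_0)\rangle\ge\gamma$ for every $j\ge1$ whenever $D_\theta\in Q$. The mean slack is then at least $\gamma w-Ce^{-c_2k}$. This gives (L1) for large $k$. Property (L2) is inherited from $S'$, and the loss is $O(w)$.

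For (L3), let $\ell_0=\lfloor\log k/(4\log M)\rfloor$. Use (14) for $\ell\le\ell_0$ and (15) for the remaining terms of $S$. When $\|\hat h\|\le\delta$ and $k$ is large,
$$
|S-x(\hat\theta)|\le\sum_{\ell\le\ell_0}\frac{M^\ell\ell^2}{k}+2\sum_{\ell>\ell_0}M^{-4\ell}\le\ell_0^3k^{-3/4}+\frac4k .
$$
Both this bound and $w$ are $o(k^{-1/2})$. ∎

#### A.2.6 Proof of Lemma 7

Lemma 3 and (6) give $\mathbb E|\theta-\hat\theta|^4=O(k^{-2})$. Conditional Jensen's inequality gives the same bound for $\bar\theta-\hat\theta$. This proves the first claim.

We use the Bernstein–von Mises theorem in the following form (van der Vaart, 1998, Theorem 10.1). Suppose that a model is differentiable in quadratic mean at $\theta$, has nonsingular Fisher information there, and admits uniformly consistent tests against alternatives at any fixed positive distance. Suppose also that the parameter has a density that is continuous and positive near $\theta$. Then the total variation distance between the posterior and a normal law with covariance $\Sigma(\theta)/k$ tends to zero in probability under $\theta$.

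These conditions hold at interior points of $B$ for the uniform distribution on $B$, with the tests supplied by $\hat\theta$. Let $\Pi_B$ be the corresponding posterior. The posterior $\Pi_E$ for the uniform distribution on $E$ is $\Pi_B$ conditioned on $E$, so their total variation distance is $1-\Pi_B(E)$.

Since $\hat\theta\to\theta$ almost surely, $\theta$ is determined by the infinite sample sequence. Lévy's zero–one law gives $\Pi_B(E)\to1$ almost surely on $\{\theta\in E\}$. By dominated convergence, the normal approximation therefore holds for $\Pi_E$, in probability under the joint law in the lemma.

Given $s$, draw $\theta'$ and $\theta''$ independently from $\Pi_E$. Let $P_s$ be the law of $\sqrt k(\theta'-\theta'')$, whose second-moment matrix is $2k\,\mathrm{Cov}(\theta\mid s)$. Let $\tau_k$ be the total variation distance between $P_s$ and the centered normal law $\mathcal N_\theta$ with covariance $2\Sigma(\theta)$. Then $\mathbb E\tau_k\to0$. Two applications of the Cauchy–Schwarz inequality give
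$$
2\,\mathbb E\|k\,\mathrm{Cov}(\theta\mid s)-\Sigma(\theta)\|\le(2\,\mathbb E\tau_k)^{1/2}\Big(\mathbb E\int|\zeta|^4\,d(P_s+\mathcal N_\theta)(\zeta)\Big)^{1/2}.
$$
The last factor is bounded by the first claim, so the left side tends to zero. ∎
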